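# A short proof of the asymptotic $\frac78$ bound for metric Max TSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that metric undirected Max TSP on $n$ vertices has a randomized polynomial algorithm with expected performance guarantee $\frac78-O(\frac1n)$. This implies the $\frac78-O(\frac1{\sqrt n})$ guarantee of Hassin and Rubinstein. The analysis rests on two sums of triangle inequalities.

**Keywords:** Approximation algorithms, maximum traveling salesman problem, triangle inequality.

## 1 Introduction

Consider a complete undirected graph on a set $V$ of $n\ge3$ vertices, whose edge weights $w$ are nonnegative and obey the triangle inequality. We put $w(v,v)=0$, and write $w(F)$ for the total weight of an edge set $F$. A *tour* is a Hamiltonian cycle. METRIC MAX TSP asks for a heaviest tour, whose weight is denoted by $opt$.

Serdyukov [8] obtained the ratio $\frac34$ for arbitrary nonnegative weights, and Kostochka and Serdyukov [5] obtained $\frac56$ for metric weights. Hassin and Rubinstein [4] combined the two methods into a randomized algorithm with expected ratio $\frac78-O(1/\sqrt n)$. Chen and Nagoya [1] derandomized it with error $O(n^{-1/3})$. Kowalik and Mucha [6] removed the error term by a more elaborate treatment of local configurations. The ratio $\frac78$ also follows by applying [5] to a heaviest triangle-free 2-factor. Mömke [7] has recently shown how to compute one, but his proof is long.

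Our aim is a simpler proof of the guarantee of [4]; we do not improve on the ratio of [6]. As in [8], we add one edge from each cycle of a 2-factor to a matching. From [4] we take the ideas of comparing two candidate edges in each cycle and of gaining further weight from random edges between path ends.

The simplification has two sources. First, a single random completion produces both of our tours (Section 2). It replaces the random matching of [4], so there are no new cycles to count or to break. Second, we credit each cycle only with its distances to the path ends that are already fixed and among its own (Section 3). The resulting inequality holds whatever the earlier choices were, and it replaces the charging scheme of [4]. Averaging over the order of the cycles then proves the theorem (Section 4). The proof makes no distinction between cycle lengths or between patterns in which the cycles meet the matching.

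A *binary 2-matching*, or 2-factor, is a set of vertex-disjoint cycles covering $V$, each with at least three edges. The only results we use without proof are that a maximum weight binary 2-matching and, for even $n$, a maximum weight perfect matching can be found in polynomial time [2, 3]. A *path cover* is a set of vertex-disjoint paths covering $V$, each with at least one edge. For $r\in V$ and $X\subseteq V$ let

$$d(r,X)=\sum_{x\in X}w(r,x),\qquad D(X)=\frac12\sum_{r\in X}d(r,X).$$

Thus $D(X)$ is the total weight of the edges inside $X$.

## 2 The completion of Kostochka and Serdyukov

Figure 1 turns a path cover into a tour. The first bound in Lemma 1 is that of [5], in the randomized form used in [4]. The second bound follows from it in one line.

```
Complete
  input A path cover P.
  returns A tour containing P.
  begin
    Put the paths in a uniformly random cyclic order.
    Orient each path by an independent fair coin.
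    Join the last vertex of each path to the first vertex of the next.
    return The resulting tour.
  end Complete
```

Figure 1: Random completion

**Lemma 1** *Let $P$ be a path cover whose paths have ends $u_j,v_j$ for $j=1,\dots,k$. Let $S$ be the set of these $2k$ ends, and let $L=\sum_j w(u_j,v_j)$. The expected weight $a$ of the edges added by* Complete *satisfies*

$$a\ge\frac L2\qquad\text{and}\qquad a\ge\frac{D(S)}{|S|}.$$

**Proof:** If $k=1$ then $a=L=D(S)$, so assume $k\ge2$. Each end is joined to a uniformly random one of the $2k-2$ ends of the other paths. Hence

$$D(S)-L=(2k-2)\,a. \tag{1}$$

Sum the inequality $w(u_j,v_j)\le w(u_j,r)+w(v_j,r)$ over all $j$ and all $r\in S\setminus\{u_j,v_j\}$. This gives $(2k-2)L\le2(D(S)-L)$, and so $L\le2a$ by (1). Substituting this back into (1) gives $D(S)\le2ka$. ∎

## 3 Choosing an edge from a cycle

Let $n$ be even, and fix a binary 2-matching $\mathcal C=\{C_1,\dots,C_s\}$. We will go through its cycles and add one edge of each to a perfect matching. A cycle $C$ whose edge $g$ is added contributes the path ends $V(C)\setminus g$, where $g$ is viewed as a pair of vertices. The final number of path ends is therefore

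$$N=\sum_{i=1}^s(|C_i|-2)=n-2s\ge\frac n3 .$$

By Lemma 1, the final set $S$ of ends is worth at least $D(S)/N$. So, if $R$ is the set of ends contributed by the earlier cycles, we give an edge $g$ of $C$ the *score*

$$\sigma_R(g)=w(g)+\frac{D\big(R\cup(V(C)\setminus g)\big)-D(R)}{N}.$$

**Lemma 2** *Let $C\in\mathcal C$ have $q$ edges, the lightest of weight $m$. Let $R\subseteq V\setminus V(C)$ satisfy $|R|\le N-(q-2)$, and put $t=(|R|+\frac q2-2)/N$. Of any two distinct edges $e,f$ of $C$, at least one has score at least*

$$t\,\frac{w(C)}2+(1-t)\,m .$$

**Proof:** Let $A=V(C)\setminus e$, $B=V(C)\setminus f$ and $h=w(C)-w(e)-w(f)\ge0$. For any $r\in V$, sum $w(r,x)+w(r,y)\ge w(x,y)$ over the edges $xy$ of $C$ other than $e$ and $f$. A vertex lies on as many of these edges as there are sets among $A,B$ that contain it. Therefore

$$d(r,A)+d(r,B)\ge h. \tag{2}$$

Since distances are nonnegative,

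$$D(R\cup A)-D(R)\ \ge\ \sum_{r\in R}d(r,A)+\frac12\sum_{r\in A\cap B}d(r,A),$$

and the same holds with $A$ and $B$ exchanged. Add these two inequalities, and apply (2) and $|A\cap B|\ge q-4$. The sum of their right-hand sides is at least $(|R|+\frac{q-4}2)h=Nth$. As $t\le1$, we obtain

$$\begin{aligned}
\sigma_R(e)+\sigma_R(f)&\ge w(e)+w(f)+th\\
&=t\,w(C)+(1-t)\big(w(e)+w(f)\big)\\
&\ge t\,w(C)+2(1-t)\,m. \qquad\blacksquare
\end{aligned}$$

## 4 Obtaining the bound

When the cycles come in random order, $t$ is about $\frac12$ on average, so the bound of Lemma 2 averages to about $\frac14w(C)+\frac12m$. The term $\frac12m$ pays for the loss incurred when $C$ is opened at its lightest edge and patched into a tour. This leads to the algorithm of Figure 2.

```
Two_Tours
  input A complete graph with metric weights and an even number n ≥ 4 of vertices.
  returns A tour.
  begin
  Step 1
    Find a maximum weight binary 2-matching {C_1, ..., C_s}.
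    Find a maximum weight perfect matching M.
  Step 2
    Remove a lightest edge from every C_i.
    Apply Complete to the resulting paths, and call the tour T_1.
  Step 3
    P := M;  R := ∅.
    for each cycle C_i, in uniformly random order:
      Among the edges of C_i that join two different paths of P,
        let g_i have the largest score σ_R.
      P := P ∪ {g_i};  R := R ∪ (V(C_i) \ g_i).
    end for
    T_2 := Complete(P).
  return The heavier of T_1 and T_2.
  end Two_Tours
```

Figure 2: The algorithm for even $n$

**Theorem 1** *For every $n\ge3$, a randomized polynomial algorithm for metric Max TSP returns a tour of expected weight at least $(\frac78-\frac5{2n})\,opt$. For even $n$, Algorithm* Two_Tours *achieves $(\frac78-\frac3{4n})\,opt$.*

**Proof:** Let $n$ be even. An optimal tour is both a binary 2-matching and a union of two perfect matchings, so $w(\mathcal C)\ge opt$ and $w(M)\ge\frac12opt$. Let $m_i$ be the weight of a lightest edge of $C_i$. The first bound of Lemma 1 gives

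$$\mathbb E\,w(T_1)\ge w(\mathcal C)-\frac12\sum_i m_i. \tag{3}$$

When Step 3 reaches $C_i$, each vertex of $C_i$ is still the end of a path of $P$. The edges of $C_i$ whose two vertices end the same path are pairwise disjoint. Hence at least $\lceil|C_i|/2\rceil\ge2$ edges of $C_i$ join different paths. It follows that $P$ remains a path cover and that Lemma 2 applies to the score $\sigma_i$ of $g_i$.

Each other cycle precedes $C_i$ with probability $\frac12$. Thus, when $C_i$ is reached, $\mathbb E|R|=\frac12(N-|C_i|+2)$ and $\mathbb E\,t=\frac12-\frac1N$. Lemma 2 now yields

$$\mathbb E\,\sigma_i\ge\Big(\frac14-\frac1{2N}\Big)w(C_i)+\frac12m_i .$$

After the loop, $R$ is the set $S$ of the $N$ ends of $P$, and the scores telescope to $\sum_i\sigma_i=\sum_iw(g_i)+D(S)/N$. By the second bound of Lemma 1,

$$\mathbb E\,w(T_2)\ge w(M)+\sum_i\mathbb E\,\sigma_i\ge w(M)+\Big(\frac14-\frac1{2N}\Big)w(\mathcal C)+\frac12\sum_i m_i. \tag{4}$$

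The $m_i$ cancel in the average of (3) and (4). Since $N\ge n/3$,

$$\mathbb E\max\{w(T_1),w(T_2)\}\ge\frac12w(M)+\Big(\frac58-\frac1{4N}\Big)w(\mathcal C)\ge\Big(\frac78-\frac3{4n}\Big)opt .$$

For $n=3$ there is only one tour. For odd $n\ge5$ we follow [4]: set aside a uniformly random vertex, run the algorithm on the others, and reinsert the vertex anywhere. Shortcutting an optimal tour shows that the smaller instance has expected optimum at least $(1-\frac2n)opt$. By the triangle inequality, reinsertion loses no weight. The ratio is therefore at least

$$\Big(\frac78-\frac3{4(n-1)}\Big)\Big(1-\frac2n\Big)\ge\frac78-\frac5{2n}. \qquad\blacksquare$$

**Remark.** The same guarantees can be achieved deterministically. In Step 3 it suffices to try one order and its reverse, and for odd $n$ one can try every vertex. Algorithm Complete returns a uniformly random tour containing $P$, whose expected weight is known from (1). Conditioned on containing an edge $xy$ that joins two paths, this tour is uniform among the tours containing $P\cup\{xy\}$. So the paths can be joined one edge at a time without decreasing the expectation.
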